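# A Short Proof of the Oracle Property of Penalized Empirical Likelihood for a High Dimensional Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the oracle property that Tang and Leng (2010) obtained for the SCAD penalized empirical likelihood estimator of a sparse mean vector. The oracle weights are constructed by a contraction in $\mathbb R^n$, and the inequality $\log x\le x-1$ shows that their weighted mean is the only local maximizer near the truth. The proof needs independent and identically distributed data, covariance eigenvalues bounded away from zero and infinity, uniformly bounded kurtosis of linear combinations, $p^2/n\to0$, and a tuning parameter that dominates $(p/n)^{1/2}$ and is sufficiently small relative to the weakest signal. These conditions are weaker than the original ones. As in the original proof, the estimator is a local maximizer, and an example shows that the global maximizer can be inconsistent under the original conditions. The chi-square limit of the local likelihood ratio follows by the same method.

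*Some key words:* Empirical likelihood; Fixed point; High dimensional data analysis; Oracle property; Smoothly clipped absolute deviation.

## 1 Introduction

Empirical likelihood (EL) provides likelihood inference without a parametric model (Owen, 1988, 2001), and it makes efficient use of known moment constraints (Qin and Lawless, 1994). Its behavior when the dimension $p$ grows with the sample size $n$ was studied by Hjort, McKeague and Van Keilegom (2009) and Chen, Peng and Qin (2009). Tang and Leng (2010) combined EL with the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001). Their main result, Theorem 1, says that the resulting penalized empirical likelihood (PEL) finds the zero components of a mean vector, and estimates the others as efficiently as if the zeros were known. Leng and Tang (2012) and Chang, Tang and Wu (2018) extended the method to general estimating equations.

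The proof of Tang and Leng bounds the Lagrange multiplier throughout a ball and locates an optimizer by expanding the EL ratio on the boundary. It then obtains sparsity from the signs of partial derivatives, and normality by expanding and inverting a three-block Lagrange system. Several of its estimates are imported from Chen et al. (2009).

We avoid these steps by constructing a single vector of weights. Regress the constant one on the null coordinates of the data. If the fitted values are small in the $\ell_4$ norm, a contraction turns the residuals into exact EL weights. The weighted mean is sparse by construction. It is asymptotically normal by the Cauchy–Schwarz inequality and the central limit theorem, and it is locally optimal because $\log x\le x-1$. No result from EL theory is needed. Under the eigenvalue and tuning conditions of Section 2, a directional fourth moment bound and $p^2/n\to0$ replace the original factor model with at least twelve moments.

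Several ingredients have precedents. Showing that the oracle estimator is itself a local optimizer is the strategy of Kim, Choi and Oh (2008) for SCAD least squares and of Kwon and Kim (2012) for parametric likelihoods. It is close to the primal-dual witness method of Wainwright (2009), which Ravikumar et al. (2011) combined with a fixed point argument. The oracle estimator here is an EL weighted mean with a growing number of constraints. Wang and Peng (2023) treat such means under a bound on the largest constraint vector, and Portier and Segers (2019) treat their least squares counterparts. Shen and Xu (2026) compare the EL multiplier with its least squares approximation and use leave-one-out arguments, as we do. They study the unpenalized EL ratio for sub-Gaussian data and allow a faster growing $p$. Our contribution is the reduction to one $\ell_4$ bound, and the short proof that results.

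Section 2 states the results and compares their conditions with the original ones. Section 3 discusses their scope. The Appendix contains the proofs.

## 2 Penalized Empirical Likelihood for Mean

Let $X_1,\dots,X_n\in\mathbb R^p$ be independent and identically distributed (iid) with mean $\mu_0$ and covariance matrix $\Sigma$. Their distribution may depend on $n$. The EL is
$$
L(\mu)=\max\Big\{\prod_{i=1}^n w_i:\ w_i\ge0,\ \sum_{i=1}^n w_i=1,\ \sum_{i=1}^n w_iX_i=\mu\Big\},
$$
with $L(\mu)=0$ when no such weights exist. Writing $\mu^{(j)}$ for the $j$th coordinate of $\mu$, the PEL criterion is
$$
Q(\mu)=\log L(\mu)-n\sum_{j=1}^p p_\tau(|\mu^{(j)}|). \tag{2.1}
$$
The SCAD penalty has $p_\tau(0)=0$ and $p_\tau'(x)=\min\{\tau,(a\tau-x)_+/(a-1)\}$ for a fixed $a>2$. In particular,
$$
p_\tau(x)=\tau x\ \text{ on }[0,\tau],\qquad p_\tau\ \text{ is constant on }[a\tau,\infty). \tag{2.2}
$$

Order the coordinates so that the first $d\le p$ components of $\mu_0$ are the nonzero ones. Partition $\mu=(\mu_1^T,\mu_2^T)^T$, $\mu_0=(\mu_{10}^T,0)^T$, $X_i=(X_{i1}^T,X_{i2}^T)^T$ and $\Sigma$ accordingly, and put $I_{\mathcal A}=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}$. We use the following conditions, in which the constants do not depend on $n$.

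**C.1** The eigenvalues of $\Sigma$ lie in $[C_1,C_2]$ with $C_1>0$, and $E\{u^T(X_1-\mu_0)\}^4\le K(u^T\Sigma u)^2$ for all $u\in\mathbb R^p$.

**C.2** $p^2/n\to0$.

**C.3** $\tau(n/p)^{1/2}\to\infty$, and $\min_{j\le d}|\mu_0^{(j)}|\ge(a+1)\tau$ for large $n$.

Let $B_n=\{\mu:\|\mu-\mu_0\|_\infty<\tau\}$. A local maximizer of $Q$ is always understood to have $Q>-\infty$.

**Theorem 1.** *Assume C.1–C.3. With probability tending to one, $Q$ has exactly one local maximizer $\hat\mu$ in $B_n$, and $\hat\mu$ maximizes $Q$ over $B_n$. It satisfies $\|\hat\mu-\mu_0\|=O_p\{(d/n)^{1/2}\}$, and:*

1. *(Selection consistency) $\hat\mu_2=0$ with probability tending to one.*
2. *(Asymptotic efficiency) If $q$ is fixed and $W_n\in\mathbb R^{q\times d}$ are nonrandom matrices with $W_nW_n^T\to G$, then*
$$
\sqrt n\,W_nI_{\mathcal A}^{-1/2}(\hat\mu_1-\mu_{10})\xrightarrow{d}N(0,G).
$$

Two remarks show that this contains Theorem 1 of Tang and Leng (2010). We follow the numbering of their working paper.

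1. *Their conditions imply ours.* Their A.1 takes $X_i=\Gamma Z_i+\mu_0$. Here $Z_i$ has mean zero and identity covariance, $EZ_{il}^{4k}=m_{4k}<\infty$ for some $k\ge3$, and mixed moments of order at most $4k$ factorize. With $c=\Gamma^Tu$, so that $\|c\|^2=u^T\Sigma u$,
$$
E(c^TZ_i)^4=3\|c\|^4+\sum_l c_l^4(EZ_{il}^4-3)\le\max(3,m_{4k}^{1/k})\,\|c\|^4 .
$$
Together with their eigenvalue condition A.2, this gives C.1. Their A.3 includes $p^2/n^{1-1/(4k)}\to0$, which gives C.2. Their B.1 includes $\tau(n/p)^{1/2-\delta}\to\infty$ for some $\delta>0$ and $\min_{j\le d}|\mu_0^{(j)}|/\tau\to\infty$, which give C.3. Their B.2 is not needed.

2. *The estimator is the same.* Their proof concerns the optimizer in the ball $D_n=\{\mu:\|\mu-\mu_0\|\le c(p/n)^{1/2-\delta}\}$, for a constant $c>0$. Under B.1, $D_n\subset B_n$ for large $n$. The rate in Theorem 1 puts $\hat\mu$ in $D_n$ with probability tending to one, and $\hat\mu$ is then the unique maximizer of $Q$ over $D_n$.

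Tang and Leng introduce the estimator as the maximizer of (2.1) without mentioning a neighborhood. Their theorem must nevertheless be read locally, as it is in their proof, because the global version is false.

**Proposition 1.** *Let $p=\lfloor(\log n)^{1/8}\rfloor$, $\tau=1/p$, $\mu_0=(1,0,\dots,0)^T$ and $X_i\sim N(\mu_0,I_p)$. Conditions A.1–A.3, B.1 and B.2 of Tang and Leng (2010) hold. However, with probability tending to one, every global maximizer of $Q$ has first coordinate in $(-\tau,\tau)$.*

The method also gives their Theorem 2, again with maximization near $\mu_0$.

**Theorem 2.** *Assume C.1–C.3. Let $q$ be fixed, and let $L_n\in\mathbb R^{q\times d}$ be nonrandom with $L_nL_n^T=I_q$ and $L_n\mu_{10}=0$. Then*
$$
T_n=2\Big\{\sup_{\mu\in B_n}Q(\mu)-\sup_{\mu\in B_n,\ L_n\mu_1=0}Q(\mu)\Big\}\xrightarrow{d}\chi^2_q .
$$

## 3 Discussion

The usual analysis of EL bounds $\max_i|\lambda^TY_i|$ by $\|\lambda\|\max_i\|Y_i\|$, where $\lambda$ is the multiplier and the $Y_i$ are the constraint vectors. This calls for sharp control of the largest observation. We bound the $\ell_4$ norm of the vector $(\lambda^TY_i)_{i\le n}$ instead. That one quantity keeps the weights positive and controls the remainder in their linearization, which is why four moments suffice.

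The proofs of Theorems 1 and 2 use the penalty only through (2.2). They rely on the mean being linear in the weights, and we make no claim about the regression results of Tang and Leng (their Theorems 3 and 4). Nor do we claim that C.2 is sharp. For the distinction between local and global maximizers in unpenalized EL, see Liang and Chen (2023).

## Appendix

We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, $\|\cdot\|_r$ for the $\ell_r$ norm, and $\mathbf 1$ for the vector of $n$ ones. Quantities defined on events of probability tending to one may be given any value elsewhere. Theorem 1 rests on two lemmas, the first of which is deterministic.

**Lemma 1.** *Let $\Pi$ be an orthogonal projection in $\mathbb R^n$, let $s=\Pi\mathbf 1$, and suppose that $\epsilon=\|s\|_4\le1/8$. Then there are $t,g\in\mathbb R^n$ with*
$$
t=s+\Pi g,\qquad \|t\|_4\le2\epsilon,\qquad \|g\|\le6\epsilon^2,
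$$
*such that the positive numbers $v_i=1/(1+t_i)$ satisfy*
$$
v=\mathbf 1-t+g,\qquad \Pi v=0,\qquad \sum_i v_i=n .
$$

### Proof of Lemma 1

Let $\phi(x)=x^2/(1+x)$, so that $1/(1+x)=1-x+\phi(x)$, and apply $\phi$ to vectors coordinatewise. For $|x|\le1/4$ we have $|\phi(x)|\le4x^2/3$ and $|\phi'(x)|\le7/9$. On the Euclidean ball $\|t-s\|\le\epsilon$,
$$
\|t\|_\infty\le\|t\|_4\le2\epsilon\le\tfrac14,\qquad \|\phi(t)\|\le\tfrac43\|t\|_4^2\le6\epsilon^2\le\epsilon .
$$
Thus $t\mapsto s+\Pi\phi(t)$ is a contraction of this ball into itself. Let $t$ be its fixed point and put $g=\phi(t)$. Since $\Pi t=t$, we get $\Pi v=s-t+\Pi g=0$. Hence $v^Tt=0$, and $\sum_iv_i=\sum_iv_i(1+t_i)=n$. ∎

Call a random vector $U$ *regular* if it has mean zero, identity covariance, and $E(u^TU)^4\le K\|u\|^4$ for all $u$. For a nonrandom matrix $M$ with rows $m_l^T$, the triangle inequality in $L^2$ then gives
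$$
E\|MU\|^4\le\Big[\sum_l\{E(m_l^TU)^4\}^{1/2}\Big]^2\le K\|M\|^4. \tag{A.1}
$$

**Lemma 2.** *Let $Y_1,\dots,Y_n$ be iid regular vectors of dimension at most $p$, where $p^2/n\to0$. Let $\mathbf Y$ be the matrix with rows $Y_i^T$, and let $\Pi$ project onto its column space. With probability tending to one, $\mathbf Y^T\mathbf Y\succeq nI/2$ and Lemma 1 applies. Moreover, $t=\mathbf Y\lambda$ for a vector $\lambda$, and*
$$
\|t\|_4=o_p(1),\qquad \|g\|=O_p(p/\sqrt n),\qquad \|\lambda\|=O_p\{(p/n)^{1/2}\}.
$$

### Proof of Lemma 2

Put $S=\sum_iY_iY_i^T$ and $b=\sum_iY_i$, and let $S_i$ and $b_i$ be these sums without their $i$th terms. By (A.1),
$$
E\|S/n-I\|^2\le Kp^2/n,\qquad E\sum_i(\|Y_i\|^2/n)^2\le Kp^2/n. \tag{A.2}
$$
So, with probability tending to one, $S\succeq S_i\succeq nI/2$ for all $i$. On this event the Sherman–Morrison formula gives
$$
|s_i|=|Y_i^TS^{-1}b|=\frac{|Y_i^TS_i^{-1}(b_i+Y_i)|}{1+Y_i^TS_i^{-1}Y_i}\le|z_i|+2\|Y_i\|^2/n,
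$$
where $z_i=Y_i^TS_i^{-1}b_i$ if $S_i\succeq nI/2$, and $z_i=0$ otherwise.

Every coordinate of $b_i$ has fourth moment at most $Kn+3n^2$, so $E\|b_i\|^4\le(K+3)n^2p^2$. As $Y_i$ is regular and independent of $(S_i,b_i)$,
$$
Ez_i^4\le K(2/n)^4E\|b_i\|^4=O(p^2/n^2).
$$
Together with (A.2), this yields
$$
\|s\|_4\le\|z\|_4+2\Big\{\sum_i(\|Y_i\|^2/n)^2\Big\}^{1/2}=O_p\{(p^2/n)^{1/4}\}=o_p(1).
$$
Lemma 1 now gives the bounds on $t$ and $g$. Finally, $t=\Pi(\mathbf 1+g)=\mathbf Y\lambda$ with $\lambda=S^{-1}(b+\mathbf Y^Tg)$. Since $E\|b\|^2\le np$,
$$
\|\lambda\|\le2\|b\|/n+(2/n)^{1/2}\|g\|=O_p\{(p/n)^{1/2}\}.\qquad ∎
$$

### Proof of Theorem 1

*Construction.* Set
$$
Y_i=\Sigma_{22}^{-1/2}X_{i2},\qquad R_i=I_{\mathcal A}^{-1/2}(X_{i1}-\mu_{10}-\Sigma_{12}\Sigma_{22}^{-1}X_{i2}).
$$
The vector $(R_i^T,Y_i^T)^T$ is linear in $X_i-\mu_0$ and has identity covariance, so it is regular by C.1. Apply Lemma 2 to the $Y_i$, and define
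$$
\hat w_i=v_i/n,\qquad \hat\mu=\sum_i\hat w_iX_i .
$$
(If $d=p$, then $\Pi=0$ and $\hat w_i=1/n$.) The $\hat w_i$ are positive and sum to one, and $\Pi v=0$ says that $\hat\mu_2=0$. We first derive the limit law of this $\hat\mu$, and then show that it is the unique local maximizer in $B_n$.

*Limit law.* Since $\hat\mu_2=0$, we have $I_{\mathcal A}^{-1/2}(\hat\mu_1-\mu_{10})=n^{-1}\sum_iv_iR_i$. Let $W$ be any nonrandom matrix with $d$ columns, possibly depending on $n$, and put $\xi_i=WR_i$. Substituting $v_i=1-Y_i^T\lambda+g_i$ gives
$$
\sqrt n\,WI_{\mathcal A}^{-1/2}(\hat\mu_1-\mu_{10})
=\frac1{\sqrt n}\sum_i\xi_i-\Big(\frac1{\sqrt n}\sum_i\xi_iY_i^T\Big)\lambda+\frac1{\sqrt n}\sum_ig_i\xi_i. \tag{A.3}
$$
Because $E\xi_iY_i^T=0$, the Cauchy–Schwarz inequality and (A.1) give
$$
E\Big\|\frac1{\sqrt n}\sum_i\xi_iY_i^T\Big\|^2=E\big(\|\xi_1\|^2\|Y_1\|^2\big)\le K\|W\|^2p. \tag{A.4}
$$
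The last term of (A.3) has norm at most $\|g\|(n^{-1}\sum_i\|\xi_i\|^2)^{1/2}$, and $E\|\xi_i\|^2=\|W\|^2$. By Lemma 2, the last two terms of (A.3) are therefore $O_p(\|W\|p/\sqrt n)$, which is $o_p(\|W\|)$.

Taking $W=I_d$ and using $I_{\mathcal A}\preceq C_2I$, we obtain $\|\hat\mu-\mu_0\|=O_p\{(d/n)^{1/2}\}$. Next take $W=W_n$, so that $\|W_n\|^2\to\operatorname{tr}G$. The $\xi_i$ are then iid and centered, their covariance tends to $G$, and their fourth moments are bounded by (A.1). Lyapunov's central limit theorem shows that (A.3) converges in distribution to $N(0,G)$.

*Optimality.* By (2.2) and C.3, for large $n$,
$$
Q(\mu)=\log L(\mu)-n\tau\|\mu_2\|_1-nd\,p_\tau(a\tau)\qquad(\mu\in B_n). \tag{A.5}
$$
Both $\|\hat\mu-\mu_0\|$ and $\|\lambda\|$ are $o_p(\tau)$. So, with probability tending to one, $\hat\mu\in B_n$ and $C_1^{-1/2}\|\lambda\|\le\tau$.

On this event, take $\mu\in B_n$ with $\mu\ne\hat\mu$ and $L(\mu)>0$, and let the weights $w$ attain $L(\mu)$. Then $w\ne\hat w$. Since $\log x<x-1$ for $x\ne1$, and $1/\hat w_i=n(1+t_i)$,
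$$
\sum_i\log\frac{w_i}{\hat w_i}<\sum_i\Big(\frac{w_i}{\hat w_i}-1\Big)=n\sum_iw_it_i=n\lambda^T\Sigma_{22}^{-1/2}\mu_2\le n\tau\|\mu_2\|_1. \tag{A.6}
$$
As $L(\hat\mu)\ge\prod_i\hat w_i$, (A.5) and (A.6) give $Q(\mu)<Q(\hat\mu)$. Thus $\hat\mu$ is the unique maximizer over the open convex set $B_n$.

Taking convex combinations of weights shows that $\log L$ is concave. By (A.5), $Q$ is concave on $B_n$, so it has no other local maximizer there. ∎

### Proof of Proposition 1

The data are Gaussian and $p$ diverges more slowly than any power of $n$, so A.1–A.3 and B.1 hold with $k=3$ and $\delta=1/8$. Condition B.2 bounds $p_\tau'$ and $p_\tau''$ at the nonzero component, where both vanish for large $n$.

Here $d=1$. Let $J$ be the index of the smallest $X_{i1}$, let $\bar X$ be the sample mean, and put
$$
\theta=\frac{\bar X_1}{\bar X_1-X_{J1}},\qquad \mu^*=(1-\theta)\bar X+\theta X_J .
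$$
In probability, $\bar X_1\to1$ and $X_{J1}/(2\log n)^{1/2}\to-1$. Hence $\theta=O_p(p^{-4})$, and $0<\theta<1$ with probability tending to one.

By construction $\mu_1^*=0$. Since $J$ is independent of the other coordinates, $\|\mu^*\|_1=O_p(pn^{-1/2}+p^{-3})=O_p(p^{-3})$. Also, $\mu^*$ is a weighted mean whose weights are all at least $(1-\theta)/n$. Using $p_\tau(x)\le\tau x$, we get
$$
Q(\mu^*)/n+\log n\ge\log(1-\theta)-\tau\|\mu^*\|_1=O_p(p^{-4}).
$$
On the other hand, $L\le n^{-n}$ everywhere. Every $\mu$ with $|\mu_1|\ge\tau$ therefore has $Q(\mu)/n+\log n\le-p_\tau(\tau)=-p^{-2}$. With probability tending to one, all such $\mu$ have $Q(\mu)<Q(\mu^*)$. ∎

### Proof of Theorem 2

Keep the notation of the proof of Theorem 1, and take $W=(L_nI_{\mathcal A}L_n^T)^{-1/2}L_nI_{\mathcal A}^{1/2}$. Then $WW^T=I_q$ and, because $L_n\mu_{10}=0$,
$$
\xi_i=(L_nI_{\mathcal A}L_n^T)^{-1/2}L_n(X_{i1}-\Sigma_{12}\Sigma_{22}^{-1}X_{i2}).
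$$
The vectors $Y_i'=(Y_i^T,\xi_i^T)^T$ are regular and have dimension $p-d+q\le p$. Apply Lemma 2 to them, and mark the resulting objects with primes.

Let $\Xi$ have rows $\xi_i^T$. Since $\Pi'-\Pi$ projects onto the column space of $(I-\Pi)\Xi$,
$$
\|s'-s\|^2=h^TV^{-1}h,\qquad h=n^{-1/2}\,\Xi^T(\mathbf 1-s),\qquad V=n^{-1}\Xi^T(I-\Pi)\Xi .
$$
We have $\|s\|^2\le2\|b\|^2/n=O_p(p)$, and (A.4) gives $\|\Pi\Xi\|^2\le2\|\mathbf Y^T\Xi\|^2/n=O_p(p)$. Thus $\Xi^Ts=(\Pi\Xi)^Ts=O_p(p)$. It follows that $h=n^{-1/2}\sum_i\xi_i+o_p(1)$ and $V=n^{-1}\Xi^T\Xi+o_p(1)=I_q+o_p(1)$. As $\|t-s\|$ and $\|t'-s'\|$ are $o_p(1)$,
$$
\|t'-t\|^2\xrightarrow{d}\chi_q^2. \tag{A.7}
$$

The point $\mu'=n^{-1}\sum_iv_i'X_i$ satisfies $\mu_2'=0$ and $L_n\mu_1'=0$. By (A.7), $\|v'-v\|=O_p(1)$, so
$$
\|\mu'-\hat\mu\|\le n^{-1}\|v'-v\|\Big(\sum_i\|X_i-\mu_0\|^2\Big)^{1/2}=O_p\{(p/n)^{1/2}\}.
$$
Hence $\mu'\in B_n$ with probability tending to one.

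Write $Y_i'=HX_i$. Since $H\Sigma H^T=I$, the operator norm of $H$ is at most $C_1^{-1/2}$. If weights $w$ have mean $\mu$ with $L_n\mu_1=0$, then $H\mu=H(0,\mu_2^T)^T$, and so
$$
\sum_iw_it_i'=\lambda'^TH\mu\le C_1^{-1/2}\|\lambda'\|\,\|\mu_2\|_1 .
$$
The argument of (A.6) therefore shows that, with probability tending to one, $\mu'$ attains the constrained supremum in $T_n$. At $\mu_2=0$ it also shows that $L(\hat\mu)=\prod_i(v_i/n)$ and $L(\mu')=\prod_i(v_i'/n)$. The penalties at the two points are equal, so
$$
T_n=-2\sum_i\log(1+x_i),\qquad x_i=v_i'/v_i-1=v_i'(t_i-t_i').
$$
Now $\sum_ix_i=0$, because $t-t'$ lies in the range of $\Pi'$ and $\Pi'v'=0$. Since $\|t\|_\infty$ and $\|t'\|_\infty$ are $o_p(1)$,
$$
T_n=2\sum_i\{x_i-\log(1+x_i)\}=\{1+o_p(1)\}\,\|t'-t\|^2 ,
$$
and (A.7) completes the proof. ∎

## References

Chang, J., Tang, C. Y. and Wu, T. T. (2018). A new scope of penalized empirical likelihood with high-dimensional estimating equations. *The Annals of Statistics* 46 3185–3216.

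Chen, S. X., Peng, L. and Qin, Y.-L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* 96 711–722.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* 96 1348–1360.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *The Annals of Statistics* 37 1079–1111.

Kim, Y., Choi, H. and Oh, H.-S. (2008). Smoothly clipped absolute deviation on high dimensions. *Journal of the American Statistical Association* 103 1665–1673.

Kwon, S. and Kim, Y. (2012). Large sample properties of the SCAD-penalized maximum likelihood estimation on high dimensions. *Statistica Sinica* 22 629–653.

Leng, C. and Tang, C. Y. (2012). Penalized empirical likelihood and growing dimensional general estimating equations. *Biometrika* 99 703–716.

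Liang, H. and Chen, J. (2023). Global consistency of empirical likelihood. arXiv:2303.16410.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* 75 237–249.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman and Hall/CRC.

Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. *Journal of Applied Probability* 56 1168–1186.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *The Annals of Statistics* 22 300–325.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics* 5 935–980.

Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

Tang, C. Y. and Leng, C. (2010). Penalized high-dimensional empirical likelihood. *Biometrika* 97 905–920. Working paper version: RMI Working Paper No. 10/06, National University of Singapore.

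Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55 2183–2202.

Wang, S. and Peng, H. (2023). Easy maximum empirical likelihood estimation of linear functionals of a probability measure with infinitely many constraints. arXiv:2302.14768.
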